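# A Short Convergence Proof for Analog Federated ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog federated ADMM (A-FADMM), due to Elgabli, Park, Ben Issaid, and Bennis, trains a model over a shared fading channel without channel inversion. Its main convergence theorem states that, for convex losses and time-varying channels, a channel-weighted primal-dual error does not increase within an iteration. We prove this theorem under the original hypotheses by measuring the error of the signal that the workers upload. The server splits this error into two orthogonal parts, which are the new primal and dual errors, and one use of monotonicity bounds it by the old errors. The calculation fits in one display and gives the decrease exactly. Convergence of the objective and residuals under a constant channel follows in a few more lines.

## I. Introduction

In federated learning over a wireless uplink, the parameter server (PS) needs only an aggregate of the workers' updates, and simultaneous analog transmissions deliver one. A-FADMM [1] combines this aggregation with the alternating direction method of multipliers (ADMM), using the fading gains as penalty weights. When a gain changes, the affected worker freezes that model coordinate and *resets* the corresponding multiplier.

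The main guarantee is [1, Theorem 1], a one-step inequality for time-varying channels. Its consequence [1, Corollary 1] is convergence for constant channels. The proof of the theorem follows Boyd et al. [2, Appendix A]. It bounds the objective gap from both sides in terms of the residuals, and then converts these bounds into differences of squares. This takes about thirty displayed formulas.

Shorter analyses of ADMM exist, but the reset obstructs two of the most familiar. One identifies consensus ADMM with Spingarn's method of partial inverses or with Douglas–Rachford splitting [3], [4]. The other uses monotonicity and obtains the sign of a cross term from the preceding iteration [5]. Both require the multipliers entering an iteration to sum to zero over the workers, and a reset destroys this property (see Example 1).

The variational-inequality arguments of He and Yuan [6] and of Wang and Banerjee [7] allow an arbitrary incoming multiplier. After rescaling, they are the shortest earlier proofs we know that give the theorem in full. In [7, Appendix A], the two optimality conditions are rewritten in terms of the new multiplier and added. This creates two mixed inner products, which a four-point identity and a three-point identity turn into seven squares. Two of the squares cancel by the dual update, and the saddle-point inequality removes the objective terms.

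We avoid creating the mixed products, by treating the two halves of an iteration separately. The benefits are as follows.

- The theorem follows from Pythagoras' theorem, one monotonicity inequality, and one completed square. No residual, preliminary lemma, or earlier iteration enters the proof.
- The proof gives an exact formula for the decrease. The corollary then needs neither a cross-term estimate nor boundedness of the iterates.
- The saving does not come from specializing to consensus constraints. The same calculation covers general two-block ADMM.

The ingredients are classical, and our contribution is the argument that combines them. The orthogonality of consensus vectors and zero-sum multipliers underlies [3], monotonicity is the basic tool of [3]–[5], and the squared remainder below occurs in [7]. The argument closest in structure is that of Zaupa and Johansson [8, Theorem 4.2]. They divide an iteration at the same intermediate vector for strongly convex, box-constrained quadratic programs, and bound that vector by diagonalizing the scaled Hessian. Our bound holds for every convex loss.

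Section II recalls the algorithm, Section III states the results, and Section IV concludes. The proofs are in Section V.

## II. Analog Federated ADMM

### A. Problem Formulation

Worker $n\in\{1,\dots,N\}$ has a loss $f_n:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ and a local model $\theta_n$. The PS holds a global model $\Theta\in\mathbb R^d$. We stack the local models into $\theta\in\mathbb R^{Nd}$ and write $f(\theta)=\sum_n f_n(\theta_n)$. A global model used as a vector of $\mathbb R^{Nd}$ is repeated $N$ times.

The problem is to minimize $f(\theta)$ subject to $h_{n,i}\theta_{n,i}=h_{n,i}\Theta_i$ for all $n,i$, where the $h_{n,i}$ are nonzero complex channel gains. As in [1], each complex multiplier $\lambda_{n,i}$ enters through the real number $\mu_{n,i}=\overline{\lambda_{n,i}}\,h_{n,i}$. The unaugmented Lagrangian is

$$
\mathcal L_0(\theta,\Theta,\mu)=f(\theta)+\mu^{\top}(\theta-\Theta).
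$$

### B. Primal, Dual, and Global Model Updates

The convergence results of [1] concern noise-free channels. Fix $\rho>0$. At iteration $k+1$, put $w_{n,i}=\rho|h_{n,i}^{k+1}|^2$ and $W=\operatorname{diag}(w_{n,i})$. The updates are

$$
g^{k+1}:=-\mu^k-W(\theta^{k+1}-\Theta^k)\in\partial f(\theta^{k+1}), \tag{1}
$$

$$
\Theta_i^{k+1}=\frac{\sum_n\big(w_{n,i}\theta_{n,i}^{k+1}+\mu_{n,i}^k\big)}{\sum_n w_{n,i}}, \tag{2}
$$

$$
\mu^{k+1}=\mu^k+W(\theta^{k+1}-\Theta^{k+1}). \tag{3}
$$

### C. Time-varying Channel

Where $h_{n,i}^{k+1}=h_{n,i}^k$, the unknown in (1) is $\theta_{n,i}^{k+1}$. Where the gain has changed, the worker keeps $\theta_{n,i}^{k+1}=\theta_{n,i}^k$ and overwrites $\mu_{n,i}^k$ so that (1) holds.

As in [1], within iteration $k+1$ the symbol $\mu^k$ denotes the multiplier after any such reset, and $\mu^{k+1}$ denotes the output of (3). Thus every iteration satisfies (1)–(3), whichever gains have changed.

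## III. Convergence Analysis

Let $(\theta^\star,\Theta^\star,\mu^\star)$ be a saddle point of $\mathcal L_0$. Optimality in $\mu$, $\Theta$, and $\theta$ gives, respectively,

$$
\theta^\star=\Theta^\star,\qquad \sum_n\mu_n^\star=0,\qquad -\mu^\star\in\partial f(\Theta^\star). \tag{4}
$$

These conditions do not involve the channel. We write $\langle u,v\rangle=u^\top Wv$ and $\|u\|^2=\langle u,u\rangle$, with the weights of the current iteration.

**Theorem 1.** *Let every $f_n$ be closed, proper, and convex, and let $(\theta^\star,\Theta^\star,\mu^\star)$ be any saddle point of $\mathcal L_0$. Under a time-varying channel, every iteration of A-FADMM satisfies*

$$
\begin{aligned}
\sum_{n=1}^N\sum_{i=1}^d\bigg\{&\frac{(\mu_{n,i}^{k+1}-\mu_{n,i}^\star)^2-(\mu_{n,i}^{k}-\mu_{n,i}^\star)^2}{\rho|h_{n,i}^{k+1}|^2}\\
&+\rho|h_{n,i}^{k+1}|^2\Big[(\Theta_i^{k+1}-\Theta_i^\star)^2-(\Theta_i^{k}-\Theta_i^\star)^2\Big]\bigg\}\le 0.
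\end{aligned} \tag{5}
$$

*More precisely, the left side equals $-\|\theta^{k+1}-\Theta^k\|^2-2m^{k+1}$, where*

$$
m^{k+1}:=(g^{k+1}+\mu^\star)^\top(\theta^{k+1}-\Theta^\star)\ge0 .
$$

Inequality (5) is [1, Theorem 1]. The proof, in Appendix A, follows the vector $\theta^{k+1}+W^{-1}\mu^k$. Up to the factors $\overline{h_{n,i}^{k+1}}$, this is the signal that the workers upload.

For a constant channel we recover [1, Corollary 1]. The primal and dual residuals are $r^{k+1}=\theta^{k+1}-\Theta^{k+1}$ and $S^{k+1}=W(\Theta^{k+1}-\Theta^k)$.

**Corollary 1.** *If, in addition, the channel is time-invariant, then from any initialization*

$$
r^k\to0,\qquad S^k\to0,\qquad \sum_n f_n(\theta_n^k)\to\sum_n f_n(\Theta^\star).
$$

The proof is in Appendix B. The following example shows what a reset can do.

**Example 1.** Take $N=d=\rho=1$, $f(\theta)=\theta^2/2$, and $h^k=(-1)^k$. Start from $\theta^0=1$ and $\Theta^0=\lambda^0=0$. The saddle point is the origin. Every iteration resets, so $\theta^{k+1}=1$, and (1)–(3) give

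$$
\mu^k=\Theta^k-2,\qquad \Theta^{k+1}=\Theta^k-1,\qquad \mu^{k+1}=0,
$$

the last value being overwritten in the next iteration. Hence $\Theta^k=-k$, and (5) reads $(k+1)^2\le k^2+(k+2)^2$.

Both shortcuts from the introduction fail here. The Douglas–Rachford variable $\Theta-\mu$ moves from $2$ to $-(k+1)$ within the iteration. The cross term $r^{k+1}(\Theta^{k+1}-\Theta^k)$, which the second shortcut needs to be nonnegative, equals $-(k+2)$. The example also shows that (5) would be false if $\mu^k$ denoted the multiplier before the reset.

## IV. Conclusion

Theorem 1 rests on two facts: convexity bounds the error of the uploaded signal, and the PS splits that error orthogonally. We close with two comments on scope.

- **Persistent Fading:** Inequality (5) compares errors within one iteration. It does not control the change of weights or the reset between iterations. Example 1 shows that convergence of the iterates under time-varying channels needs further assumptions.
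- **General Constraints:** The proof needs only a nonnegative inner product in place of orthogonality. Appendix C uses this to treat two-block ADMM.

## V. Appendices

### A. Proof of Theorem 1

Define the errors

$$
x=\theta^{k+1}-\Theta^\star,\qquad a=\Theta^k-\Theta^\star,\qquad b=W^{-1}(\mu^k-\mu^\star),
$$

and likewise $a_+=\Theta^{k+1}-\Theta^\star$ and $b_+=W^{-1}(\mu^{k+1}-\mu^\star)$. The left side of (5) is $\|a_+\|^2+\|b_+\|^2-\|a\|^2-\|b\|^2$.

*Server.* Equation (3) says that $a_++b_+=x+b$. Summing (3) over the workers and using (2) gives $\sum_n\mu_n^{k+1}=0$. By (4), the blocks of $Wb_+$ therefore sum to zero. The blocks of $a_+$ are all equal, so $\langle a_+,b_+\rangle=0$.

*Workers.* The subgradients in (1) and (4) differ by $g^{k+1}+\mu^\star=W(a-b-x)$. Since $\partial f$ is monotone, $m^{k+1}=\langle x,a-b-x\rangle\ge0$.

Therefore

$$
\begin{aligned}
\|a_+\|^2+\|b_+\|^2&=\|x+b\|^2\\
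&\le\|x+b\|^2+2\langle x,a-b-x\rangle\\
&=\|a\|^2+\|b\|^2-\|x-a\|^2 .
\end{aligned} \tag{6}
$$

The slack in the inequality is $2m^{k+1}$, and $x-a=\theta^{k+1}-\Theta^k$. ∎

### B. Proof of Corollary 1

Now $W$ is fixed and no reset occurs. By Theorem 1, the nonnegative sequence $\|\Theta^k-\Theta^\star\|^2+\|W^{-1}(\mu^k-\mu^\star)\|^2$ is non-increasing. Its decrements therefore tend to zero, so

$$
\theta^{k+1}-\Theta^k\to0\qquad\text{and}\qquad m^{k+1}\to0 .
$$

For $k\ge1$ we have $\sum_n\mu_n^k=0$. By (2), $\Theta_i^{k+1}-\Theta_i^k$ is then a weighted average of the numbers $\theta_{n,i}^{k+1}-\Theta_i^k$, so it also tends to zero. This gives $S^{k+1}\to0$ and, by subtraction, $r^{k+1}\to0$.

Finally, the subgradient inequalities for (4) and (1) give

$$
0\le f(\theta^{k+1})-f(\Theta^\star)+(\mu^\star)^\top(\theta^{k+1}-\Theta^\star)\le m^{k+1}.
$$

Since $\sum_n\mu_n^\star=0$, the linear term equals $(\mu^\star)^\top r^{k+1}$, which tends to zero. Hence $f(\theta^{k+1})\to f(\Theta^\star)$. ∎

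### C. Extension to Two-block ADMM

This appendix is not needed for the results above. Consider minimizing $F(p)+G(q)$ subject to $Ap-Bq=c$, with $F$ and $G$ proper and convex. A saddle point satisfies

$$
Ap^\star-Bq^\star=c,\qquad -A^\top\mu^\star\in\partial F(p^\star),\qquad B^\top\mu^\star\in\partial G(q^\star).
$$

An ADMM step with penalty matrix $W\succ0$, from any $(q^k,\mu^k)$, satisfies

$$
-A^\top\big[\mu^k+W(Ap^{k+1}-Bq^k-c)\big]\in\partial F(p^{k+1}),
$$

$$
\mu^{k+1}=\mu^k+W(Ap^{k+1}-Bq^{k+1}-c),\qquad B^\top\mu^{k+1}\in\partial G(q^{k+1}).
$$

Put $x=A(p^{k+1}-p^\star)$, $a=B(q^k-q^\star)$, and $a_+=B(q^{k+1}-q^\star)$, with $b$ and $b_+$ as before. Then $a_++b_+=x+b$. Monotonicity of $\partial F$ gives $\langle x,a-b-x\rangle\ge0$, and monotonicity of $\partial G$ gives $\langle a_+,b_+\rangle\ge0$. So (6) holds with its first equality replaced by $\le$.

## References

[1] A. Elgabli, J. Park, C. Ben Issaid, and M. Bennis, "Harnessing wireless channels for scalable and privacy-preserving federated learning," arXiv:2007.01790, 2020.

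[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Foundations and Trends in Machine Learning*, vol. 3, no. 1, pp. 1–122, 2011.

[3] J. E. Spingarn, "Partial inverse of a monotone operator," *Applied Mathematics and Optimization*, vol. 10, pp. 247–265, 1983.

[4] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Mathematical Programming*, vol. 55, pp. 293–318, 1992.

[5] B. He, L.-Z. Liao, D. Han, and H. Yang, "A new inexact alternating directions method for monotone variational inequalities," *Mathematical Programming*, vol. 92, pp. 103–118, 2002.

[6] B. He and X. Yuan, "On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method," *SIAM Journal on Numerical Analysis*, vol. 50, no. 2, pp. 700–709, 2012.

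[7] H. Wang and A. Banerjee, "Online alternating direction method," in *Proc. International Conference on Machine Learning*, 2012, arXiv:1206.6448.

[8] A. Zaupa and M. Johansson, "Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation," arXiv:2612.18827, 2026.
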